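# A One-Subsequence Proof of Strong Convergence of an Inertial Method for Bilevel Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yimer, Kumam, Gebrie and Wangkeeree proved strong convergence of an inertial method for a strongly monotone Lipschitz variational inequality. Its feasible points are the constrained minimizers of a convex function that are fixed by finitely many nonexpansive mappings. We give a short, self-contained proof that applies one inequality along one subsequence. It needs no preliminary bound on the iterates, no contraction estimate, no case distinction and no quoted lemma on real sequences, and it allows weaker conditions on the parameters. We assume that a solution exists and that the function is convex with Lipschitz gradient on a convex set containing the constraint set and the points where the method evaluates the gradient. The last requirement is implicit in the original proof, and two examples show that it cannot be omitted.

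**Keywords:** bilevel variational inequality; inertial term; hybrid steepest descent; gradient projection; strong convergence

---

## 1. Introduction

In a bilevel problem, the solutions of a lower level problem form the feasible set of an upper level problem. Here the upper level is a variational inequality, and the lower level combines minimization with fixed point constraints.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $F:H\to H$ be a mapping, let $f$ be a real convex function on $C$, and let $U_1,\dots,U_M:C\to C$ be nonexpansive. The problem, called BVIPO-FM in [1], is to

$$\text{find } p\in\Omega \text{ such that } \langle F(p),x-p\rangle\ge 0\quad\forall x\in\Omega, \tag{1}$$

where

$$\Omega=\Big\{x\in C:\ f(x)=\min_C f,\ \ U_j(x)=x \text{ for } j=1,\dots,M\Big\}.$$

Yimer, Kumam, Gebrie and Wangkeeree [1] solve (1) by combining Polyak's inertial extrapolation [2], a gradient-projection step, a Mann step [3] and a step of Yamada's hybrid steepest descent type [4]. Their Theorem 1 asserts strong convergence. Its proof first applies the Baillon–Haddad theorem [5] and the calculus of averaged mappings, and then bounds the iterates through a contraction estimate. It finishes with two cases, one settled by Xu's lemma [6] and the other by Maingé's lemma [7].

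Shorter routes to theorems of this kind are known. Saejung and Yotkaew [8] and He and Yang [9] move the case distinction into a lemma on real sequences. Barros et al. [10, Lemma 3.1] recently used a related lemma for Halpern iterations in $\mathbb R^n$. Another known device keeps the residual, divided by the step size, inside the error term of Xu's lemma. We recall it from work of Xu, Yao and their coauthors, but cannot name its first source. General convergence theorems for quasi-nonexpansive mappings are given in [11] and [12, Theorem 2.17]. The shortest arguments we know all have three stages: bound the whole sequence, derive a recursion for the squared error, and apply a separately proved convergence lemma to that recursion.

In this paper, we replace these stages by a single argument by contradiction. If the iterates do not converge to a solution $p$, then along some subsequence they stay away from $p$ and make negligible progress towards it. On that subsequence, one inequality gives boundedness, makes the residuals vanish, and produces a point of $\Omega$ that violates (1). Examining the indices at which descent fails is Maingé's idea [7]. We measure the failure relative to the step size, so that only one case occurs. We also apply strong monotonicity at the new iterate, so that the same inequality supplies the bound. Beyond elementary calculus, we use only the Hilbert space facts listed at the start of Section 2.

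One hypothesis of [1] has to be made precise. The assumptions on $f$ are stated there on $C$, but they are used at extrapolated points that may lie outside $C$. We impose them on any convex set $D\supset C$ that contains these points. The choice $D=H$ is the setting in which the proof in [1] operates. The choice $D=C$ covers a function given only on $C$, whenever the algorithm is defined for it. Section 5 shows that the conclusion can fail if $f$ is extended beyond $C$ without these assumptions.

## 2. Preliminary

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. Bounded sequences in $H$ have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed. The metric projection $P_C$ satisfies

$$\langle x-P_C(x),y-P_C(x)\rangle\le0\qquad(x\in H,\ y\in C). \tag{2}$$

For $x,y\in H$ and $\tau\in[0,1]$,

$$\|(1-\tau)x+\tau y\|^2=(1-\tau)\|x\|^2+\tau\|y\|^2-\tau(1-\tau)\|x-y\|^2. \tag{3}$$

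Let $D\subset H$ be convex, possibly with empty interior. A *gradient* of $f:D\to\mathbb R$ is a mapping $\nabla f:D\to H$ such that, for all $x,y\in D$, the one-sided derivative of $f$ at $x$ in the direction $y-x$ equals $\langle\nabla f(x),y-x\rangle$. If $f$ is convex and $\nabla f$ is $L$-Lipschitz, integration along a segment gives

$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2\qquad(x,y\in D). \tag{4}$$

For $D=H$, the next lemma is a familiar consequence of the Baillon–Haddad theorem. That theorem is proved for open convex sets in [13,14], and the subdivision of a segment used below also appears in [14]. We give a direct proof for an arbitrary convex set.

**Lemma 1.** *Let $f$ be convex with $L$-Lipschitz gradient on a convex set $D$. Then*

$$\langle\nabla f(p),y-p\rangle\le\langle\nabla f(z),y-p\rangle+\frac L4\|z-y\|^2\qquad(p,y,z\in D).$$

**Proof.** Fix an integer $m\ge2$ and put

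$$v=\frac{y-p}{m},\qquad h=\frac{z-y}{2m},\qquad p_k=p+\frac km(z-p).$$

For $0\le k\le m-1$, the points $p_k$ and $p_k+v$ are convex combinations of $p,y,z$, so they lie in $D$. For $k\le m-2$, let $u$ be the midpoint of $p_k$ and $p_{k+1}+v$. Then $p_{k+1}=u+h$ and $p_k+v=u-h$. By (4) and convexity,

$$f(p_{k+1})+f(p_k+v)\le 2f(u)+L\|h\|^2\le f(p_k)+f(p_{k+1}+v)+L\|h\|^2.$$

Summing over $k=0,\dots,m-2$ gives

$$f(p+v)-f(p)\le f(p_{m-1}+v)-f(p_{m-1})+mL\|h\|^2.$$

By the left inequality in (4), it follows that $\langle\nabla f(p),v\rangle\le\langle\nabla f(p_{m-1}+v),v\rangle+mL\|h\|^2$. Multiply by $m$ and let $m\to\infty$, noting that $p_{m-1}+v\to z$. □

## 3. Main Result

We make the following assumptions, with constants $\beta,\kappa,L>0$.

**(A1)** $F$ is $\kappa$-Lipschitz on $H$, and $\langle F(x)-F(y),x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y\in H$.

**(A2)** $f$ is convex with $L$-Lipschitz gradient on a convex set $D\supset C$ that contains the points $z_n$ of Algorithm 1. The containment is automatic when $D=H$.

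**(A3)** Each $U_j:C\to C$ is nonexpansive, and problem (1) has a solution.

---

**Algorithm 1** (the inertial algorithm of [1])

**Initialization:** Take $x_0,x_1\in C$ and parameters such that

- **(P1)** $\theta\ge0$ and $\mu>0$;
- **(P2)** $\alpha_n>0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\varepsilon_n=o(\alpha_n)$;
- **(P3)** $0\le\rho_n\le1$ and $\limsup\rho_n<1$;
- **(P4)** $0<a\le\lambda_n\le b<2/L$ and $0<\xi\le\beta_n\le\zeta<1$.

For $n\ge1$, perform the following steps.

**Step 1.** Pick $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$.

**Step 2.** Set $z_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 3.** Set $y_n=P_C(z_n-\lambda_n\nabla f(z_n))$.

**Step 4.** Set $t_n^j=(1-\beta_n)y_n+\beta_nU_j(y_n)$ for $j=1,\dots,M$.

**Step 5.** Let $t_n$ be one of the points $t_n^j$ farthest from $y_n$.

**Step 6.** Set $w_n=\rho_nz_n+(1-\rho_n)t_n$ and $x_{n+1}=w_n-\mu\alpha_nF(t_n)$.

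---

**Remark 1.** Conditions (C1)–(C7) of [1] imply (P1)–(P4). They also require $\theta<1$, $\mu<\min\{2\beta/\kappa^2,1/(2\beta)\}$, $\alpha_n<1$, $\rho_n\le1-\alpha_n$, and the convergence of $\{\rho_n\}$ and $\{\lambda_n\}$. We use none of these extra conditions. The existence of a solution is assumed in [1] as well.

For the rest of this section, assume (A1)–(A3) and (P1)–(P4), and fix any solution $p$ of (1). Define the error and the residual by

$$s_n=\|x_n-p\|,\qquad d_n=\|z_n-y_n\|+\max_j\|U_j(y_n)-y_n\|+\|w_n-x_{n+1}\|.$$

The point $w_n$ lies in the triangle with vertices $z_n,y_n,t_n$, whose diameter is at most $\|z_n-y_n\|+\|y_n-t_n\|$. Since $\|y_n-t_n\|\le\max_j\|U_j(y_n)-y_n\|$, we have

$$\|x_{n+1}-y_n\|\le d_n,\qquad\|x_{n+1}-t_n\|\le d_n. \tag{5}$$

Also, (2) applied to Step 3 gives

$$\lambda_n\langle\nabla f(z_n),y_n-p\rangle\le\langle z_n-y_n,y_n-p\rangle. \tag{6}$$

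**Lemma 2.** *There is $c>0$ such that, for all large $n$,*

$$c\,d_n^2+\mu\alpha_n\big(\beta s_{n+1}^2+2\langle F(p),x_{n+1}-p\rangle\big)\le\|z_n-p\|^2-s_{n+1}^2. \tag{7}$$

**Proof.** Since $p$ minimizes $f$ on $C$, we have $\langle\nabla f(p),y_n-p\rangle\ge0$. Lemma 1 and (6) therefore give $\langle z_n-y_n,y_n-p\rangle\ge-\frac{bL}4\|z_n-y_n\|^2$. Now follow the squared distance to $p$ through one iteration:

$$
\begin{aligned}
\|z_n-p\|^2-\|y_n-p\|^2&\ge(1-bL/2)\,\|z_n-y_n\|^2,\\
\|y_n-p\|^2-\|t_n-p\|^2&\ge\xi(1-\zeta)\max_j\|U_j(y_n)-y_n\|^2,\\
\|z_n-p\|^2-\|w_n-p\|^2&\ge(1-\rho_n)\big(\|z_n-p\|^2-\|t_n-p\|^2\big),\\
\|w_n-p\|^2-s_{n+1}^2&=\|w_n-x_{n+1}\|^2+2\mu\alpha_n\langle F(t_n),x_{n+1}-p\rangle.
\end{aligned}
$$

The first and fourth lines come from expanding a square. The second follows from (3), Step 5 and $\|U_j(y_n)-p\|\le\|y_n-p\|$. The third follows from (3).

Insert the first two lines into the third and add the fourth. By (P3) and (P4), the squares of the three terms of $d_n$ then have coefficients at least $6c$, for some $c>0$ and all large $n$. The sum of these squares is at least $d_n^2/3$, so

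$$\|z_n-p\|^2-s_{n+1}^2\ge2c\,d_n^2+2\mu\alpha_n\langle F(t_n),x_{n+1}-p\rangle.$$

By (5), (A1) and the inequality $2\kappa d_ns_{n+1}\le\beta s_{n+1}^2+\kappa^2d_n^2/\beta$,

$$
\begin{aligned}
2\langle F(t_n),x_{n+1}-p\rangle&\ge2\langle F(x_{n+1}),x_{n+1}-p\rangle-2\kappa d_ns_{n+1}\\
&\ge2\langle F(p),x_{n+1}-p\rangle+\beta s_{n+1}^2-\kappa^2d_n^2/\beta.
\end{aligned}
$$

This proves (7) once $\mu\alpha_n\kappa^2/\beta\le c$. □

The next lemma is the usual demiclosedness argument (compare [15]), written out in full.

**Lemma 3.** *If $d_n\to0$ and $x_{n+1}\rightharpoonup q$ along a subsequence, then $q\in\Omega$.*

**Proof.** All limits are taken along the subsequence. By (5), $y_n\rightharpoonup q$, so $q\in C$. By (4), the Lipschitz continuity of $\nabla f$ and (6),

$$
\begin{aligned}
f(q)+\langle\nabla f(q),y_n-q\rangle\le f(y_n)&\le f(p)+\langle\nabla f(y_n),y_n-p\rangle\\
&\le f(p)+(L+1/a)\,d_n\|y_n-p\|.
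\end{aligned}
$$

In the limit, $f(q)\le f(p)=\min_Cf$.

For each $j$, nonexpansiveness gives $\|y_n-U_j(q)\|\le d_n+\|y_n-q\|$. Squaring and cancelling $\|y_n-q\|^2$, we obtain

$$\|q-U_j(q)\|^2+2\langle y_n-q,q-U_j(q)\rangle\le d_n^2+2d_n\|y_n-q\|.$$

In the limit, $U_j(q)=q$. □

**Theorem 1.** *Under (A1)–(A3) and (P1)–(P4), the sequence $\{x_n\}$ of Algorithm 1 converges in norm, and its limit is the only solution of (1).*

**Proof.** Since $p$ is an arbitrary solution, both claims follow from $s_n\to0$. Suppose instead that $K=\{n\ge1:s_{n+1}>r\}$ is infinite for some $r>0$. We claim that

$$\liminf_{n\to\infty,\ n\in K}\frac{s_n-s_{n+1}}{\alpha_n}\le0. \tag{8}$$

Otherwise there are $\delta>0$ and $N\ge1$ such that $s_n\ge s_{n+1}+\delta\alpha_n>r$ for all $n\in K$ with $n\ge N$. Thus $n\in K$ and $n>N$ imply $n-1\in K$. Being infinite, $K$ contains every $n\ge N$. Summation gives $\delta\sum_{n\ge N}\alpha_n\le s_N$, contrary to (P2).

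By (8) and $\varepsilon_n=o(\alpha_n)$, there are an infinite set $J\subset K$ and numbers $\eta_n\ge0$, tending to $0$ along $J$, such that

$$\|z_n-p\|\le s_n+\varepsilon_n\le s_{n+1}+\eta_n\alpha_n\qquad(n\in J).$$

For large $n\in J$ we have $\eta_n\alpha_n\le r<s_{n+1}$, so the right side of (7) is at most $3\eta_n\alpha_ns_{n+1}$. Dividing by $\alpha_n$ gives

$$c\,\frac{d_n^2}{\alpha_n}+\mu\beta s_{n+1}^2+2\mu\langle F(p),x_{n+1}-p\rangle\le3\eta_ns_{n+1}. \tag{9}$$

By (9) and the Cauchy–Schwarz inequality, $\mu\beta s_{n+1}\le2\mu\|F(p)\|+3\eta_n$, so $\{x_{n+1}\}_{n\in J}$ is bounded. Then (9) shows that $d_n^2=O(\alpha_n)$, so $d_n\to0$ along $J$. After thinning $J$, we have $x_{n+1}\rightharpoonup q$, and $q\in\Omega$ by Lemma 3. Finally, drop the first term of (9), use $s_{n+1}>r$ on the left, and pass to the limit:

$$\beta r^2+2\langle F(p),q-p\rangle\le0.$$

This contradicts (1). □

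## 4. Applications

The corollaries in [1, Section 4] are obtained by substituting particular mappings $U_j$ into the main theorem, and these substitutions are unchanged. The proof above also applies to a larger class of mappings.

**Corollary 1.** *Theorem 1 remains true if, in (A3), the nonexpansiveness of each $U_j:C\to C$ is replaced by the following two properties:*

(i) *$\|U_j(y)-q\|\le\|y-q\|$ for every $y\in C$ and every fixed point $q$ of $U_j$;*

(ii) *if $v_k\in C$, $v_k\rightharpoonup q$ and $v_k-U_j(v_k)\to0$, then $U_j(q)=q$.*

**Proof.** Nonexpansiveness was used twice. Property (i) replaces it in Lemma 2, and property (ii) replaces it in Lemma 3. □

## 5. Examples

We show that, when $z_n$ leaves $C$, neither convexity nor Lipschitz continuity in (A2) can be assumed on $C$ alone. In both examples,

$$H=\mathbb R^2,\qquad C=\mathbb R\times\{0\},\qquad F(u,v)=(u-v,u+v),$$

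so $\beta=1$ and $\kappa=\sqrt2$. Let $M=1$, let $U_1$ be the identity, and take

$$\theta=0,\quad\mu=\tfrac14,\quad\alpha_n=\tfrac1{n+1},\quad\varepsilon_n=\alpha_n^2,\quad\rho_n=0,\quad\beta_n=\tfrac12,\quad\lambda_1=\tfrac12,\quad\lambda_n=1\ \ (n\ge2).$$

These parameters satisfy (C1)–(C7) of [1] with $L=1$. Writing $y_n=(u_n,0)$ and $\gamma_n=\frac1{4(n+1)}$, we have

$$z_{n+1}=x_{n+1}=\big((1-\gamma_n)u_n,\,-\gamma_nu_n\big). \tag{10}$$

**Example 1.** Let $f(u,v)=uv$. Its gradient $(v,u)$ is $1$-Lipschitz on $H$. It vanishes on $C$, so it is convex there. Thus $\Omega=C$, and the solution of (1) is the origin.

Start from $x_0=x_1=(1,0)$. Then $u_1=1$, and (10) gives $u_{n+1}=(1-\gamma_n)u_n+\gamma_nu_n=u_n$. Hence $x_n\to(1,0)$, which is not the solution.

**Example 2.** Let $f(u,v)=\frac12\big(\sqrt{1+u^2}+v^2\big)^2$. This function is smooth and convex on $H$, and $\nabla f(u,0)=(u,0)$ is $1$-Lipschitz on $C$. Here $\Omega=\{(0,0)\}$.

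Start from $x_0=x_1=(1024,0)$, so that $u_1=512$. With $\sigma_n=(1-\gamma_n)u_n$, formula (10) gives

$$u_{n+1}=-\gamma_n^2u_n^2\,\frac{\sigma_n}{\sqrt{1+\sigma_n^2}}.$$

If $|u_n|\ge128(n+1)^2$, then $|\sigma_n|\ge1$ and

$$|u_{n+1}|\ge\frac{u_n^2}{32(n+1)^2}\ge4|u_n|\ge128(n+2)^2.$$

The hypothesis holds for $n=1$, so by induction $\{x_n\}$ is unbounded.

## 6. Conclusions

We have proved the convergence theorem of [1] under weaker conditions on the parameters, with the domain of the hypotheses on $f$ made explicit in (A2). The argument consists of inequality (7), the choice of indices (8), and the identification of one weak limit. It does without the contraction estimate, the preliminary bound on the whole sequence, the calculus of averaged mappings, and the convergence lemmas of [6–10]. The inertial term enters only through the bound $\|z_n-x_n\|=o(\alpha_n)$.
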